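# Bayesian Inconsistency for the Stationary Distribution of a Nonparametric Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting posterior of the stationary distribution in the normal mixture Markov model of Chae and Walker, under a Dirichlet process prior with uniform base measure and an inverse gamma prior on the variance. The true transition density is any positive Lipschitz density on a compact interval. It is estimated consistently, but in general the stationary distribution is not. With posterior probability tending to a number $q$, the stationary distribution collapses onto finitely many points that the true chain never visits. The number $q$ depends only on the base mass $p$ outside the true state space. It is positive whenever $p>0$ and tends to one as the base measure becomes vague. Including the stationary density of the single observation $X_0$ in the likelihood restores consistency for every $p$.

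*Keywords:* Dirichlet process, metastability, nonparametric Markov model, posterior inconsistency, stationary distribution.

## 1. Introduction

A standard way to build a nonparametric prior for a Markov chain is to take the conditional density of a bivariate mixture [2, 5]. Much care has gone into making such models stationary, because long-run means, quantiles and exceedance frequencies are functionals of the stationary distribution. For priors with large support, however, the asymptotic theory concerns the one-step transition. This paper asks whether the posterior learns the stationary distribution.

Let $X_0,\ldots,X_n$ be a Markov chain with transition density $f_0(y|x)$ and stationary density $\pi_0$. Write $\pi_f$ for the stationary density of a transition density $f$. Consistency is usually measured by
$$d_{\rm avg}(f,f_0)=\iint|f(y|x)-f_0(y|x)|\,\pi_0(x)\,dy\,dx .$$

Tang and Ghosal [20] studied this distance and the weak topology on stationary distributions, for a mixture prior with restricted support. General conditions for the transition density are given in [9, 1, 11]. For finite-state hidden Markov models, Gassiat and Rousseau [8] obtained rates for stationary marginals by controlling the mixing of the chains in the model. Chae and Walker [4] introduced non-symmetric normal mixtures, which are always positive Harris and have large Kullback–Leibler support. They proved consistency in $d_{\rm avg}$ when the prior for the bandwidth has an extremely thin tail at zero, and they set the comparison of stationary distributions aside as too weak a criterion. Norets and Pati [19] found adaptive rates for a finite version of the same mixture with independent pairs, and Xu [21] transferred one-step errors to finite horizons. None of these results decides whether $\pi_f$ is learned in the model of [4].

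We find the exact limit of the posterior of $\pi_f$ in that model, with the usual inverse gamma prior for the variance. The posterior is inconsistent at *every* positive Lipschitz transition density on an interval, unless the range of the base measure is exactly that interval. Independent uniform observations are already a counterexample. The limiting probability of failure does not depend on $f_0$ or on the precision parameter, and it approaches one for vague base measures. We then show that the failure disappears if $X_0$ is modelled as a draw from $\pi_f$ and not conditioned on. So one factor of the likelihood decides consistency, however long the series.

The cause is a metastable cycle of mixture components to which no observation is allocated. This differs from the mechanisms in the well-known examples of inconsistency [6, 3, 18]. Spurious attractors have been seen numerically in other learned dynamical systems [17].

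The proofs borrow several ideas. These are the geometry of mixture likelihoods [16], comparison with the Kullback–Leibler projection onto a convex model [13], moment matching [10], and the latent variable representation of normalized random measures [12]. The balance between entrance and exit costs comes from Freidlin–Wentzell theory [7], applied here to a Poisson–Laguerre tessellation [15].

Section 2 gives the model and a rate for the transition density. Section 3 contains the limit theorem, and Section 4 treats the stationary likelihood. The proofs are in Section 5.

We write $d_V(f,g)=\int|f-g|$, $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $K(f,g)=\int f\log(f/g)$. A density and its measure share one symbol. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $\bar\Phi$ is the standard normal tail. Positive constants $c,C$ may change from line to line, and $|I|$ is Lebesgue measure. The law of the data is $\mathbb P$.

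## 2. Model and prior

Let $\Theta$ be a compact interval and $\lambda$ the uniform distribution on it. For $P=\sum_jw_j\delta_{(a_j,b_j)}$ on $\Theta^2$ and $\sigma>0$, the transition density of [4, Section 4] is
$$f(y|x)=\sum_j\omega_j(x)\phi_\sigma(y-b_j),\qquad \omega_j(x)=\frac{w_j\phi_\sigma(x-a_j)}{g(x)},\qquad g(x)=\sum_kw_k\phi_\sigma(x-a_k). \tag{2.1}$$
Since $f(y|x)\ge\min_{b\in\Theta}\phi_\sigma(y-b)$, each such chain is uniformly ergodic. It has a unique stationary density $\pi_f$, which is a mixture of the $\phi_\sigma(\cdot-b_j)$. We assume the following throughout.

(**P**) $P\sim{\rm DP}(\alpha,\lambda\times\lambda)$. Independently, $\sigma$ has a density lying between $e^{-C/\sigma^2}$ and $e^{-c/\sigma^2}$ for small $\sigma$.

(**L**) The true chain is stationary on a compact interval $S\subset\Theta$, and $f_0$ is Lipschitz and strictly positive on $S^2$.

Condition (**P**) covers every inverse gamma prior on $\sigma^2$, with or without an upper truncation. Let $\Pi^n$ be the posterior based on the likelihood $\prod_{i=1}^nf(X_i|X_{i-1})$, as in [4], and put
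$$p=\lambda(\Theta\setminus S)\in[0,1).$$

***Theorem* 2.1.** For some $C$, $\Pi^n\big(d_{\rm avg}(f,f_0)>Cn^{-1/6}\big)\to0$ in $\mathbb P$-probability.

Thus the thin bandwidth tail of [4] is not needed under (**L**). We do not claim that this rate is optimal.

## 3. Posterior inconsistency for the stationary distribution

### 3.1. The limiting posterior

For a sufficiently large constant $C$, let
$$\mathcal E_n=\{f:d_V(\pi_f,\pi_0)\le Cn^{-1/6}\},\qquad \mathcal T_n=\{f:\pi_f(S)\le\exp(-n^{1/5})\}.$$
The function $q$ below is defined in (3.2). It involves neither $f_0$, nor $\alpha$, nor the prior for $\sigma$.

***Theorem* 3.1.** In $\mathbb P$-probability,
$$\Pi^n(\mathcal E_n)\to1-q(p),\qquad \Pi^n(\mathcal T_n)\to q(p).$$
Moreover, with the weak topology on probability measures, the posterior law of $\pi_f$ converges weakly in $\mathbb P$-probability to the law of a random measure equal to
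$$\pi_0\ \text{ with probability }1-q(p),\qquad \frac1{\ell^*}\sum_{t=1}^{\ell^*}\delta_{Z_t}\ \text{ with probability }q(p).$$
Here the $Z_t$ are i.i.d. uniform on $\Theta\setminus S$, and $\ell^*$ is an independent positive integer whose law depends only on $p$.

***Theorem* 3.2.** We have $q(0)=0$, and $cp\le q(p)<p$ for $0<p<1$ with a universal $c>0$. Also $q(p)\to1$ as $p\to1$.

***Corollary* 3.1.** The posterior of $\pi_f$ is consistent, weakly or in $d_V$, if and only if $\Theta=S$. Otherwise its mean converges weakly, in $\mathbb P$-probability, to $(1-q(p))\pi_0+q(p){\rm Unif}(\Theta\setminus S)$.

The usual precaution of choosing $\Theta$ much wider than the data therefore makes the posterior nearly certain of a wrong long-run behaviour.

### 3.2. The function $q$

For points $(a_k,e_k)\in\mathbb R\times(0,\infty)$ and a scale $N>0$, define
$$u_k(y)=e_k+\tfrac12N^2(y-a_k)^2,\qquad u=\min_ku_k,\qquad \chi(b,k)=\min_y\big\{\tfrac12N^2(y-b)^2+u_k(y)-u(y)\big\}. \tag{3.1}$$
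The interval $\{b:\chi(b,k)=0\}=\{u_k=u\}$ is the *cell* of $k$.

The interpretation is as follows. Take $N=\sigma^{-2/3}$ and write the weights as $w_k\approx e^{-Ne_k}$. Away from the data, component $j$ is followed by component $k$ with probability about $e^{-N\chi(b_j,k)}$. The chain nearly follows the random map that sends $j$ to the cell containing $b_j$, and this map may have cycles. A cycle captures the stationary distribution if leaving it costs more than reaching it from $S$.

The limiting costs for a cycle of length $\ell$ come from a random forest. Set $N=1$, and call a unit rate Poisson process on $\mathbb R\times(0,\infty)$ an *environment*.

1. There are $\ell$ roots with independent environments. Each root is the point of its environment that minimizes $u_k(0)$. Let $D_\ell$ be the least value of $\chi(0,k)$ over all other points of these environments.
2. The children of a vertex $k$ form a unit rate Poisson process of pairs $(b,e)\in\mathbb R\times(0,\infty)$. The edge from a child to $k$ costs $\chi(b,k)$, computed in the environment of $k$.
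3. Independently, each child is a *source* with probability $1-p$, and then it has no children. Otherwise it becomes the point $(0,e)$ added to a fresh environment, and it has children by rule 2.

Let $A_\ell$ be the infimum, over sources, of $e$ plus the cost of the path to the root. Then
$$q(p)=1-\exp\Big\{-\sum_{\ell\ge1}\frac{p^\ell}{\ell}\Pr(D_\ell>A_\ell)\Big\}. \tag{3.2}$$

## 4. Posterior consistency with the stationary likelihood

If $X_0$ is modelled as a draw from $\pi_f$, the posterior becomes $d\widetilde\Pi^n(f)\propto\pi_f(X_0)\,d\Pi^n(f)$.

***Theorem* 4.1.** For every $p\in[0,1)$ there is a constant $C$ such that
$$\widetilde\Pi^n\big(d_V(\pi_f,\pi_0)+d_{\rm avg}(f,f_0)>Cn^{-1/6}\big)\to0$$
in $\mathbb P$-probability.

The extra factor would only halve the weight of a stationary law that misplaced half of its mass. It suffices because Theorem 3.1 rules out such intermediate cases.

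## 5. Proofs

After an affine change of variable we may assume $|\Theta|=\alpha$. Rescaling all weights leaves (2.1) unchanged, so we replace $P$ by a gamma process. The atoms $(w_j,a_j,b_j)$ then form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,\lambda(da)\lambda(db)$. We set $\delta=n^{-1/40}$ and take $n$ large.

We often use the Mecke formula [14, Theorem 4.4]. For a Poisson process $\eta$ with intensity $\nu$, the expected sum of $h(z_1,\ldots,z_r,\eta)\ge0$ over distinct points of $\eta$ equals $\int Eh(z_1,\ldots,z_r,\eta+\sum_i\delta_{z_i})\,d\nu^r$.

### 5.1. Proofs for Section 2

For small $\tau$ and $x\in S$, let $f_\tau(\cdot|x)=F_x*\phi_\tau$ minimize $K(f_0(\cdot|x),F*\phi_\tau)$ over probability measures $F$ on $S$. It exists by compactness and is unique on $S$ by strict convexity.

***Lemma* 5.1.** Uniformly in $x,x'\in S$ and small $\tau$:

(a) $\int f_0(y|x)\phi_\sigma(y-b)/f_\tau(y|x)\,dy\le1$ for all $b\in\mathbb R$ and $\sigma\ge\tau$;

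(b) $c\le f_\tau\le C$ on $S^2$, and $f_\tau(S|x)\le1-c\tau$;

(c) $d_H^2(f_0(\cdot|x),f_\tau(\cdot|x))\le C\tau$ and $\int f_0^2(y|x)/f_\tau(y|x)\,dy\le1+C\tau$;

(d) $\int f_0(y|x)f_\tau(y|x)/f_\tau(y|x')\,dy\le1+C|x-x'|^2$.

*Proof.* For $\sigma=\tau$ and $b\in S$, (a) is the first order condition, and equality holds on the support of $F_x$. Moving $b\notin S$ to the nearest point of $S$ increases the integral. For $\sigma>\tau$, $\phi_\sigma$ is a mixture of translates of $\phi_\tau$.

By (a), $\int_J1/f_\tau\le C\tau$ for every interval $J\subset S$ of length $\tau$. Suppose $F_x(J)=t\tau>0$, and use the equality in (a) at a support point $b\in J$. For a large fixed $r$, the region $|y-b|>r\tau$ contributes at most $1/2$. On the rest $f_\tau\ge ct$, so $t\le C$. Thus $F_x(J)\le C\tau$ and $f_\tau\le C$.

By Cauchy–Schwarz, $f_\tau(J|x)\ge c\tau$. The bound on $F_x$ shows that mixing mass further than a large multiple of $\tau$ from $J$ supplies at most half of this lower bound. Hence $F_x$ has mass at least $c\tau$ within $C\tau$ of $J$, and $f_\tau\ge c$ within $\tau$ of $J$. This proves (b).

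The density $f_0(\cdot|x)*\phi_\tau$ is bounded below on $S$ and is within $C\tau$ of $f_0(\cdot|x)$ in $L_1$. Comparison with it gives $K(f_0(\cdot|x),f_\tau(\cdot|x))\le C\tau$. Since $f_0/f_\tau$ is bounded, (c) follows.

Finally let $l=\log\{f_\tau(\cdot|x)/f_\tau(\cdot|x')\}$, which is bounded on $S$. By (a), $\int f_0(\cdot|x)e^{-l}\le1$, and by optimality $\int f_0(\cdot|x')l\le0$. With the norm of $L_2(S)$,
$$c\|l\|^2\le\int f_0(\cdot|x)\,l\le\int\{f_0(\cdot|x)-f_0(\cdot|x')\}\,l\le C|x-x'|\,\|l\|.$$
All four terms are therefore $O(|x-x'|^2)$, and $e^l\le1+l+Cl^2$ gives (d). □

Put $H(x)=d_H^2(f(\cdot|x),f_0(\cdot|x))$. Call a parameter *regular* if

- (R1) $cn^{-1/3}\le\sigma\le Cn^{-1/3}$;
- (R2) $\sum_jw_j\le n$, and every square of side $\delta$ in $\Theta^2$ carries weight at least $e^{-\delta^2/\sigma^2}$;
- (R3) $\int_S(H(x)-C_0\sigma)_+\,dx\le\sigma\delta$.

***Lemma* 5.2.** For suitable constants, the integral of $1+1/\sigma$ under $\Pi^n$ over the irregular parameters tends to zero in $\mathbb P$-probability.

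*Proof.* For $\tau$ of order $n^{-1/3}$, let $\Pi_\tau$ be the prior given $\sigma\in[\tau,\tau+n^{-3})$. Put $\Lambda_\tau(f)=\prod_i(f/f_\tau)(X_i|X_{i-1})$. By Lemma 5.1(a), $\mathbb E\Lambda_\tau(f)\le1$ whenever $\sigma\ge\tau$.

*Step 1: the denominator.* We claim that
$$\mathbb P\Big(\int\Lambda_\tau\,d\Pi_\tau<\exp(-n^{5/9}\log^3n)\Big)\le e^{-\sqrt n}. \tag{5.1}$$
Let $h=n^{-2/9}$, and choose a grid $(x_k)$ of $O(1/h)$ points in $S$ that comes within $h/2$ of every point of $S$. Partition $S$ into intervals of length about $\tau$. On each, replace $F_{x_k}$ by a measure with $O(\log n)$ atoms and the same moments up to order $\lceil\log n\rceil$. By Taylor's theorem and $\|\phi_1^{(r)}\|_\infty\le\sqrt{r!}$, this changes $f_\tau(\cdot|x_k)$ by $O(1/n)$ uniformly. The same holds after rounding the locations to mesh $n^{-3}$ and dropping weights below $n^{-2}$.

For each remaining atom, with weight $v$ and location $b$, require the gamma process to have exactly one atom in a cube of side $n^{-4}$ at $(v,x_k,b)$. Require all its other atoms to have total weight at most $e^{-h^2/\tau^2}$. This event has probability at least
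$$\exp\{-C(h\tau)^{-1}\log^2n-Ch^2/\tau^2\}\ge\exp(-Cn^{5/9}\log^2n).$$
On this event $g\ge c\phi_\sigma(h/2)$ on $S$. The other atoms, and those attached to grid points with $|x_k-x|>h$, therefore have exponentially small total weight $\omega(x)$. So $f(\cdot|x)$ is within $C/n$ of a convex combination of the $f_\tau(\cdot|x_k)$ with $|x_k-x|\le h$. Lemma 5.1(b),(d) and convexity give $\mathbb E\Lambda_\tau(f)^{-1}\le e^{Cnh^2}$. Since $nh^2=n^{5/9}$, Jensen's and Markov's inequalities prove (5.1).

*Step 2: (R1).* Take $\tau=n^{-1/3}$ in (5.1) and use Lemma 5.1(c) and (**P**). With probability tending to one, the marginal likelihood divided by the true likelihood is at least $e^{-C_1n^{2/3}}$. For small $c$, the prior integral of $1+1/\sigma$ over $\sigma<cn^{-1/3}$ is at most $e^{-2C_1n^{2/3}}$, which disposes of this range.

For $\tau=Cn^{-1/3}$, the numerator over $\sigma\ge\tau$ is
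$$\prod_i(f_\tau/f_0)(X_i|X_{i-1})\times\int_{\sigma\ge\tau}\Lambda_\tau\,d\Pi .$$
The two factors have means at most $e^{-cn\tau}$ and $1$. A large $C$ disposes of this range too.

*Step 3: (R2) and (R3).* Divide the range (R1) into at most $n^3$ intervals $[\tau,\tau+n^{-3})$, and fix one. Consider the following conditions:

- (R2) holds;
- at most $C\delta^2/\tau^2$ weights exceed $\epsilon=e^{-3\delta^2/\tau^2}$;
- the other weights sum to at most $n\epsilon$.

They fail with prior probability at most $e^{-c\delta^4/\tau^2}\le e^{-cn^{17/30}}$. For the first, use a grid of squares of side about $\delta/2$, whose weights are gamma with shape of order $\delta^2$. The second is a Poisson tail bound. For the third, the sum $W$ satisfies $Ee^{W/\epsilon}\le C$. Since $17/30>5/9$, Markov's inequality and (5.1) show that these failures have conditional posterior probability at most $e^{-\sqrt n}$, outside an event of $\mathbb P$-probability $2e^{-\sqrt n}$.

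When the three conditions hold, $g\ge e^{-2\delta^2/\sigma^2}$ on $S$. Discard the small weights, replace $\sigma$ by $\tau$, and round $\log w_j,a_j,b_j$ to mesh $n^{-3}$. This covers the densities by $\exp(C\delta^2\tau^{-2}\log n)$ sets of diameter at most $1/n$ in the supremum norm on $S^2$.

Let $H_\tau(x)=1-\int f_0\sqrt{f/f_\tau}\,dy\in[0,1]$. Then $\int f_0\sqrt{(f+1/n)/f_\tau}\,dy\le1-H_\tau(x)+Cn^{-1/2}$. By Cauchy–Schwarz and $f_0\ge c$,
$$\mathbb E\Lambda_\tau(f+1/n)^{1/4}\le e^{C\sqrt n}\Big(\mathbb Ee^{-\sum_iH_\tau(X_{i-1})}\Big)^{1/2}\le\exp\Big(C\sqrt n-cn\int_SH_\tau\Big).$$
Choose an $f$ with $\int H_\tau>\tau\delta/4$ from each covering set that contains one. We have $\delta^2\tau^{-2}\log n=o(n\tau\delta)$. A union bound thus gives $\Lambda_\tau\le e^{-cn\tau\delta}$ on all these sets, except with probability $e^{-cn\tau\delta}$. By (5.1) their conditional posterior probability is at most $e^{-\sqrt n}$. The exceptional $\mathbb P$-probabilities can be summed over the $n^3$ intervals.

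It remains to compare $H$ with $H_\tau$. Put $v_1=\sqrt{f/f_\tau}$ and $v_2=\sqrt{f_\tau/f_0}$ on $S$. Both satisfy $\int f_0v_i^2\le1$, so $\int f_0(v_i-1)^2\le2(1-\int f_0v_i)$. Expanding the product gives
$$H/2=1-\int f_0v_1v_2\le2\sum_{i=1}^2\Big(1-\int f_0v_i\Big)\le2H_\tau+C\tau .$$
Hence $\int H_\tau\le\tau\delta/4$ implies (R3). □

#### 5.1.1. Proof of Theorem 2.1

For a regular parameter, $d_{\rm avg}(f,f_0)\le2\int\pi_0\sqrt H\le C\sqrt\sigma$. Apply Lemma 5.2. □

### 5.2. Proofs for Section 3

#### 5.2.1. The stationary density on $S$

Suppose (R1) holds. If $h$ is a location mixture of $\phi_\sigma$ and $J$ is an interval of length $\sigma$, then
$$\sup_Jh\le C\sigma^{-1}(\log n)\,h(J)+n^{-2}. \tag{5.2}$$
Indeed, components centred within $\sigma\log n$ of $y$ change by a bounded factor within $\sigma/\log n$ of $y$, and the others contribute less than $n^{-2}$.

Let $S_*=\{x\in S:H(x)\le1/16\}$ and $s=\pi_f(S_*)$.

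***Lemma* 5.3.** For every regular parameter:

(a) the flow $\varphi=\int_S\pi_f(x)f(S^c|x)\,dx$ is at most $C\sigma$;

(b) $d_V(\pi_f,\pi_0)\le C\sqrt\sigma+2\pi_f(S^c)$;

(c) $\pi_f\ge n^{-C}s$ on $S$, and $f(S_*|x)\ge f(S|x)/2-n^{-2}$ for all $x\in\mathbb R$;

(d) if ${\rm dist}(y,S^c)\ge\delta$, then $\pi_f(y)\le C$, and also $\pi_f(y)\ge c$ when $\pi_f(S)\ge1/2$.

*Proof.* Let $\kappa=\sup_S\pi_f$. For $x\in S$ we have $f(S^c|x)\le H(x)$ and $f(J|x)\le2f_0(J|x)+2H(x)$. By stationarity, the flow from $S^c$ to $S$ also equals $\varphi$. So (R3) gives, for intervals $J\subset S$ of length $\sigma$,
$$\varphi+\pi_f(J)\le C\sigma(1+\kappa\delta).$$
By (5.2), $\kappa\le C(1+\kappa\delta)\log n$, and hence $\kappa\le C\log n$. This proves (a) and $\pi_f(J)\le C\sigma$.

For $\nu=\pi_f1_S$, we have $\|\nu-\nu f_0\|_1\le\varphi+2\int_S\pi_f\sqrt H\le C\sqrt\sigma$. Since $f_0\ge c$, it is a strict contraction on signed measures of mass zero. Thus $\|\nu-\nu(S)\pi_0\|_1\le C\sqrt\sigma$, which gives (b).

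Let $S_1=\{x\in S:H(x)\le(C_0+1)\sigma\}$, so that $|S\setminus S_1|\le\delta$. If $C_2$ is large, then $f(J|x)\ge\sigma$ for all $x\in S_1$ and all intervals $J\subset S$ of length $C_2\sigma$. The mixing measure of $f(\cdot|x)$ then has mass at least $\sigma/2$ within $\sigma\sqrt{2\log n}$ of $J$. So $f(y|x)\ge n^{-C}$ for $x\in S_1$ and $y\in S$. Also $f(S_1|x)\ge1/2$ for $x\in S_*$. Two transitions now give the first part of (c). The second follows from (5.2) and $|S\setminus S_*|\le C\sigma\delta$.

The mixing measure of $\pi_f$ gives mass at most $3\pi_f(J)\le C\sigma$ to each $J\subset S$ of length $\sigma$. This gives the upper bound in (d). If $\pi_f(S)\ge1/2$, then $\pi_f(S_1)\ge1/3$, and so $\pi_f(J)\ge\sigma/3$ when $|J|=C_2\sigma$. The lower bound follows as in Lemma 5.1(b). □

#### 5.2.2. The unoccupied components

We now work under the joint law of the data and a draw from $\Pi^n$. "With high probability" (w.h.p.), $O_P$ and $o_P$ refer to this law. An event that holds w.h.p. has posterior probability tending to one in $\mathbb P$-probability. Put $N=\sigma^{-2/3}$, which is of order $n^{2/9}$. A quantity is *negligible* if it is at most $e^{-cN^2}$. Note that $\delta^2/\sigma^2\gg N^2$.

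Augment the posterior as in [12]. Allocate transition $i$ to atom $z_i=j$ with probability proportional to $\omega_j(X_{i-1})\phi_\sigma(X_i-b_j)$. Put $U_i=\xi_i/g(X_{i-1})$, with independent standard exponentials $\xi_i$. The augmented likelihood is
$$\prod_iw_{z_i}\phi_\sigma(X_{i-1}-a_{z_i})\phi_\sigma(X_i-b_{z_i})\prod_je^{-w_jV(a_j)},\qquad V(a)=\sum_iU_i\phi_\sigma(X_{i-1}-a). \tag{5.3}$$
Call the atoms $z_i$ *occupied* and the others *free*.

Condition on the data, $\sigma$, $U$, the allocations and the occupied atoms. By (5.3) and the Mecke formula, the free atoms are Poisson, with the prior intensity multiplied by $e^{-wV(a)}$. For a free atom set
$$w_j'=w_j\{1+V(a_j)\},\qquad e_j=N^{-1}\int_{w_j'}^\infty t^{-1}e^{-t}\,dt .$$
Then, exactly,
$$\{(a_j,e_j,b_j)\}\text{ is Poisson with intensity }N\,da\,de\,\lambda(db)\text{ on }\Theta\times(0,\infty)\times\Theta. \tag{5.4}$$
W.h.p. all $w_j'\le n$, and then $w_j'=n^{O(1)}e^{-Ne_j}$ uniformly in $j$.

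Extend the process $(a_j,e_j)$ independently to $a\in\mathbb R$, and define $u$ and $\chi$ by (3.1). The added points serve only to make $u$ stationary and are not called atoms.

Let $\mathcal G$ be generated by everything except the $b_j$. Given $\mathcal G$, the $b_j$ are independent. A free $b_j$ has law $\lambda$. An occupied $b_j$ is normal with mean in $S$ and variance at most $\sigma^2$, conditioned to lie in $\Theta$. For occupied atoms, therefore,
$$\Pr\big({\rm dist}(b_j,S)>\sigma z\mid\mathcal G\big)\le6\bar\Phi(z),\qquad z\ge0. \tag{5.5}$$
In particular, w.h.p. every occupied $b_j$ is within $\sigma\log n$ of $S$.

Let $B\subset\Theta$ consist of the points within $12\delta$ of an endpoint of $S$ or of $\Theta$. Put $\Theta_{\rm in}=S\setminus B$ and $\Theta_{\rm out}=\Theta\setminus(S\cup B)$. Let
$$Q(b,k)=\int\phi_\sigma(y-b)\omega_k(y)\,dy .$$

***Lemma* 5.4.** The following $\mathcal G$-measurable statements hold w.h.p., uniformly over $x$ within distance one of $\Theta$.

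(a) Occupied atoms have ${\rm dist}(a_j,S)\le3\delta$. At most $n^2$ free atoms have $e_j\le2n$. The total weight $\omega(x)$ of the other free atoms is negligible. So is that of all atoms with $|a_j-x^\circ|>3\delta$, where $x^\circ$ is the point of $\Theta$ nearest to $x$. Also $\sup_\Theta u\le N$.

(b) If $b\in\Theta$ is at least $8\delta$ from $S\cup\partial\Theta$, then $Q(b,k)=n^{O(1)}e^{-N\chi(b,k)}$ for free $k$, up to a negligible error.

(c) If $j$ is free and $a_j\in S$, then $\int_S\omega_j\ge n^{-C}e^{-Ne_j}$.

(d) If $j$ is free, then $\omega_j(x)\le n^Ce^{-N\iota_j}$ up to a negligible error, where
$$\iota_j=\begin{cases}e_j,&a_j\in\Theta_{\rm in},\\ \min_\Theta(u_j-u),&a_j\in\Theta_{\rm out},\\ e_j-\beta(a_j),&a_j\in B.\end{cases}$$
The function $\beta\ge0$ depends only on $(V,\sigma)$ and satisfies $\int_B\beta=o(1)$.

*Proof.* Assume regularity and $n^{-2}\le\xi_i\le n$ for all $i$. By (R2), the atoms with $|a_j-x^\circ|>3\delta$ have total weight at most $ne^{-3\delta^2/\sigma^2}$. Also $g(x)f(y|x)\ge e^{-\delta^2/\sigma^2}\phi_\sigma(\delta)^2$ on $S^2$. So each event $|a_{z_i}-X_{i-1}|>3\delta$ has probability at most $ne^{-2\delta^2/\sigma^2}$. Likewise $V(a)\le1$ when ${\rm dist}(a,S)\ge3\delta$.

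Partition $\Theta$ into intervals of length between $\eta=\delta^{1/3}/N$ and $2\eta$. By (5.4), w.h.p. each contains the $a_j$ of a free atom with $e_j\le\delta^{-1/3}\log n$. This gives $\sup_\Theta u\le N$. Among free atoms,
$$\omega_j(x)\propto w_j'\exp\{xa_j/\sigma^2-\psi(a_j)\},\qquad \psi(a)=a^2/(2\sigma^2)+\log\{1+V(a)\}.$$
The function $e^\psi$ is a sum of log-convex functions. So $\psi$ is convex, and $|\psi'|\le C/\sigma^2$ on $\Theta$.

Compare atom $j$ with the selected atoms of the two neighbouring intervals. The exponent at $a_j$ exceeds the larger of their two exponents by at most $C\eta$ times the increment of $\psi'$ over the three intervals. In the two end intervals use the bound $C\eta/\sigma^2$ instead. These bounds do not depend on $x$, and their integral over $\Theta$ is at most $C\eta^2/\sigma^2=CN\delta^{2/3}$. Hence, for every free atom,
$$\omega_j(x)\le n^Ce^{-N(e_j-\beta(a_j))},\qquad\text{with }\beta\le n,\quad\int_B\beta\le C\delta^{2/3}\log n .$$
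With (5.4), this completes (a) and proves (d) on $B$.

Suppose $y\in\Theta$ is at least $7\delta$ from $S\cup\partial\Theta$. The atoms within $3\delta$ of $y$ are then free and have $V\le1$. So $\omega_k(y)=n^{O(1)}e^{-N(u_k(y)-u(y))}$, up to a negligible error. This proves (d) on $\Theta_{\rm out}$. Integrating over $|y-b|\le\delta$ gives (b), because the exponent is $C/\sigma^2$-Lipschitz and the other values of $y$ contribute negligibly to either side.

Finally let $r(x)=\phi_\sigma(x-a_j)/g(x)$. Then
$$\omega_j(x)=\frac{w_j'\,r(x)}{1+\sum_i\xi_ir(X_{i-1})},$$
and $\log r$ is $C/\sigma^2$-Lipschitz. W.h.p. the data meet every interval of length $n^{-2/3}$ in $S$, so the sum is $n^{O(1)}\max_Sr$. This proves (d) on $\Theta_{\rm in}$ for $x\in S$, and (a) covers $x\notin S$. If $a_j\in S$, then $\max_Sr\ge r(a_j)\ge1/n$, which gives (c). □

#### 5.2.3. Traps

Form a directed graph on the free atoms. If $b_j\notin S$, there is an edge $j\to k$ of cost $\chi(b_j,k)$ for every $k$. A *trap* is a simple cycle of cost zero. Traps are a.s. disjoint, and $T$ denotes their union. For a trap $\gamma$, define

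- $D_\gamma$ as the least cost of an edge that starts in $\gamma$ and is not one of its edges;
- $A_\gamma$ as the infimum of $e_{k_0}$ plus the path cost, over paths to $\gamma$ from atoms $k_0$ with $a_{k_0}\in S$.

Fix $R>0$. An *$R$-path* is a path of cost at most $R$, and a free atom is *visible* if $\iota_j\le R$. An *entrance* is an $R$-path, possibly without edges, that starts at a visible atom and ends on its first visit to $T$. An *exit* is a simple $R$-path with at least one edge, whose first atom is its only atom in $T$.

***Lemma* 5.5.** For each fixed $R$:

(a) the numbers and lengths of traps, entrances and exits are $O_P(1)$;

(b) w.h.p. every $R$-path from $T$ to $T$ runs along the edges of one trap;

(c) w.h.p. no atom of a trap or an entrance has $a_j\in B$, and no exit ends at an atom with $b_j\in B$;

(d) the maximum of $u_k(b_j)$ over the edges $j\to k$ of all entrances is $O_P(1)$.

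*Proof.* Rescale to $N=1$ and $b=0$, and let $y$ attain $t=\chi(0,k)$. Then $y^2\le2t$ and $u_k(y)\le t+u(y)$. For every point $i$ we have $u_i(y)\le2u_i(0)+y^2$ and $u_i(0)\le2u_i(y)+y^2$. Combining these gives
$$\chi(b,k)\ge u_k(b)/8-u(b)/2. \tag{5.6}$$
Also $\Pr(u(b)>t)=e^{-ct^{3/2}}$, and adding a point can only decrease $u$.

For $\theta\ge1$ put $m_k=\int_{S^c}e^{-\theta\chi(b,k)}\lambda(db)$. The Mecke formula and (5.6) give, for Borel sets $I\subset\Theta$,
$$E\sum_{a_k\in I}m_k\le C|I|,\qquad E\sum_{a_k\in I}m_k^2\le\frac{C|I|}N,\qquad E\int\Big(\sum_ke^{-\chi(b,k)}\Big)^2\lambda(db)\le C. \tag{5.7}$$
If the integral defining $m_k$ is restricted to $u_k(b)>r$, the first two bounds gain a factor $e^{-r/16}$.

For fixed $b$, exactly one point has $\chi(b,k)=0$, a.s. By scaling and dominated convergence, $E(\sum_km_k-p)_+\to0$ as $\theta\to\infty$, uniformly in $N$. Outside an event of arbitrarily small probability, we may therefore assume $\sum_km_k\le\bar p=(1+p)/2$.

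There are $O_P(N)$ visible atoms, and $o_P(N)$ of them have $a_j\in B$. On $\Theta_{\rm in}$ and $B$ this follows from (5.4) and $\int_B(R+\beta)=o(1)$. On $\Theta_{\rm out}$ a visible atom has $m_k\ge c_{R,\theta}/N$, so (5.7) applies.

Given $\mathcal G$, a specified set of edges is present with total cost at most $R$ with probability at most
$$e^{\theta R}\prod_j\int_{S^c}\ \prod_{k:\,j\to k}e^{-\theta\chi(b,k)}\,\lambda(db),$$
where $j$ runs over the atoms with an outgoing edge. Sum this over the choices of atoms for a given shape of graph. A vertex with one incoming edge contributes at most $\bar p$. The exception is a vertex with two outgoing edges: its two targets together contribute $O_P(1)$, by the last bound in (5.7). Each family below has $O(v^3)$ shapes on $v$ vertices, so the sum over shapes converges geometrically. Traps alone have expected number at most $p^\ell/\ell$ at length $\ell$.

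*A trap with a simple path leading into it from a visible atom.* The initial atom contributes $O_P(N)$ and the junction contributes $\sum m_k^2=O_P(1/N)$. The total is $O_P(1)$. Requiring some $a_k\in B$ makes it $o_P(1)$, and the same holds for a trap alone. Requiring an edge with $u_k(b_j)>r$ makes it small for large $r$.

*A trap with a simple path leading out.* The total is $O_P(1)$. The $b$ of the last atom has not been used, so requiring it to lie in $B$ gives a factor $O(\delta)$.

*Two disjoint cycles joined by a simple path, or a trap with an extra path between two of its atoms, possibly equal.* One vertex has two outgoing edges and one has two incoming edges. At least one of these incoming edges comes from a vertex with a single outgoing edge. Bound its factor by $\max_km_k=O_P(N^{-1/2})$. The total is $o_P(1)$.

A violation of (b) contains a graph of the third family. So does an entrance that repeats an atom, together with its trap. The first two families give the remaining assertions. □

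***Lemma* 5.6.** Under (5.4), as $N\to\infty$, the traps marked by their points $b_j$ and by $(D_\gamma,A_\gamma)$ converge in law to a finite Poisson process. Length $\ell$ has intensity $p^\ell/\ell$. Given the length, the $b_j$ are i.i.d. uniform on $\Theta\setminus S$, and independently the costs are distributed as $(D_\ell,A_\ell)$.

For $0<p<1$, both costs are a.s. finite and positive. The difference $D_\ell-A_\ell$ has no atoms and takes each sign with positive probability.

*Proof.* First restrict the infima defining $A_\gamma$ and $A_\ell$ to paths with at most $r$ edges, initial $e\le r$, and $u_k(b)\le r$ on every edge.

By the Mecke formula, the mean number of traps of length $\ell$ with marks in a given set is $1/\ell$ times an integral over $\ell$ inserted atoms. Substitute $a_{t+1}=b_t+a_t'/N$, with indices modulo $\ell$. The integrating measure becomes $\prod_t\lambda(db_t)\,da_t'\,de_{t+1}$. The inserted atoms form a trap with probability at most
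$$\exp\big\{-c\max_t(e_{t+1}+a_t'^2/2)^{3/2}\big\},$$
which is integrable. By dominated convergence, we may fix distinct $b_t$ in the interior of $\Theta\setminus S$.

Explore backwards for $r$ generations. For each atom $k$ found with $a_k\notin S$, reveal the finitely many nearby pairs $(a,e)$ that determine the required costs. By (5.6) they lie within $O_P(1/N)$ of $a_k$. Then reveal the atoms with $e\le r$ and $u_k(b)\le r$. These have unit intensity in $(Nb,e)$, and their $a$ coordinates are independent with law $\lambda$. So each lies in $S$ with probability $1-p$.

Only $O_P(1)$ windows are examined. With probability tending to one they are disjoint and avoid the endpoints of $S$ and $\Theta$, and no atom is met twice. The exploration can thus be coupled with the truncated forest of Section 3.2. By the Mecke formula again, integrating over $(a_t',e_{t+1})$ produces an environment with its minimizer at zero distinguished.

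The same argument for several inserted traps gives independent forests. Hence all factorial moment measures converge to those of the stated Poisson process, for bounded lengths and truncated costs. The bound $p^\ell/\ell$ removes the restriction on length. By Lemma 5.5(a),(b),(d), the truncation changes some $\min(A_\gamma,R)$ with a probability whose upper limit tends to zero as $r\to\infty$. In the forest, the truncated infimum decreases to $A_\ell$. This removes the truncation.

Now condition on the forest without its sources. The total costs of the sources, including $e$, form a Poisson process on $(0,\infty)$. Its intensity has a density, because $e$ is spread by Lebesgue measure. The density is at least $(1-p)W$, where $W>0$ is the length of a root's cell. The intensity is also locally finite. Indeed, by the Mecke formula each further generation multiplies the mean of $\sum e^{-\theta\,\text{cost}}$ by $pE\sum_ke^{-\theta\chi(0,k)}$, which is less than one for large $\theta$. So $A_\ell$ has a positive conditional density on $(0,\infty)$. Finally $0<D_\ell<\infty$ by (5.6), and $D_\ell$ is fixed by the conditioning. □

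#### 5.2.4. The stationary mass of a trap

Run the chain with transition $f$ as $Y_0,J_1,Y_1,J_2,\ldots$, where $J_t\sim\omega(Y_{t-1})$ and $Y_t\sim N(b_{J_t},\sigma^2)$. Let $\mu$ be the stationary law of $J_t$, so that $\pi_f=\sum_j\mu_j\phi_\sigma(\cdot-b_j)$. Let $\varphi_\gamma$ be the stationary flow into a trap $\gamma$, which equals the flow out of it. Put $L=\lceil\log^2n\rceil$.

***Lemma* 5.7.** W.h.p.,
$$\pi_f(S^c)\le CL^3\{\sigma+\mu(T)\},\qquad \mu(T^c)\le CL^3\Big(s+\sum_\gamma\varphi_\gamma\Big).$$

*Proof.* We first show that w.h.p., from every starting point,
$$\Pr(Y_t\in S\text{ or }J_t\in T\text{ for some }1\le t\le3L)\ge c/L. \tag{5.8}$$
Condition on $\mathcal G$ and reveal each $b_j$ when the chain first uses it. A new free atom produces a state with law $\lambda*\phi_\sigma$, which misses $S$ with probability at most $\bar p$.

From a fixed $x$, the chain therefore uses $L$ distinct free atoms in succession without entering $S$ with mean probability at most $\bar p^L$. W.h.p., the integral of this probability over $x$ within distance one of $\Theta$ is at most $1/n$. Since $Y_1$ has density at most $1/\sigma$, the probability of this event after the first step is $o(1)$, uniformly in $Y_0$.

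Next suppose that the first repetition closes a cycle of free atoms before $S$ is entered. A given cycle $(j_t)$ is closed in this way with probability at most $\prod_tQ^\circ(b_{j_t},j_{t+1})$, where $Q^\circ$ is the integral defining $Q$ restricted to $y\notin S$. The sum of these products over cycles that are not traps has conditional mean at most $\zeta\sum_{\ell\ge1}\bar p^{\,\ell-1}$, where
$$\zeta=\int\sum_{k\text{ free}}Q^\circ(b,k)\,1\{b\in S\text{ or }\chi(b,k)>0\}\,\lambda(db).$$
Here $\zeta=o_P(1)$ by Lemma 5.4(a),(b), because the least positive cost at $b$ has a law that does not depend on $b$ or $N$. So, with probability at least $1/2$, the chain reaches $S$, $T$ or an occupied atom within $L+1$ steps.

It remains to leave an occupied atom. Let $h_k$ be the probability of entering $S$ within $L$ steps of selecting atom $k$. We claim that
$$\Pr(h_k<1/L\mid\mathcal G)\le C/L\quad\text{for every }k.$$
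For occupied $k$, use $h_k\ge\bar\Phi({\rm dist}(b_k,S)/\sigma)/2$ and (5.5). For free $k$, use Lemma 5.4(a). A state with law $\lambda*\phi_\sigma$ selects any specified atom with probability $O(\delta)$. It lies outside $S$ and selects an occupied atom with probability $O(\delta)$. Hence $E(1-h_k\mid\mathcal G)\le\bar p^L+CL^2\delta$, and the claim follows.

Cover the points outside $S$ within $\sigma\log n$ of $S$ by $O(\log n)$ intervals $I$ of length $\sigma$. By Markov's inequality and a union bound, w.h.p. each $I$ satisfies
$$\sum_k1\{h_k\ge1/L\}\,\frac1\sigma\int_I\omega_k\ge\frac12 .$$
An occupied atom with $b_j\in I$ produces a state whose density is at least $c/\sigma$ on $I$. One with $b_j\in S$ enters $S$ at once with probability at least $1/3$. This proves (5.8).

Apply (5.8) to the stationary chain on the event $Y_0\notin S$. This gives $c\pi_f(S^c)/L\le(3L)^2\varphi+3L\mu(T)$, and Lemma 5.3(a) yields the first bound. On the event $J_0\notin T$, Lemma 5.3(c) gives
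$$c\mu(T^c)/L\le6L\{s+n^{-2}\mu(T^c)\}+(3L)^2\sum_\gamma\varphi_\gamma ,$$
which yields the second. □

Write $x\preceq y$ if $x\le n^{O_P(1)}y$.

***Lemma* 5.8.** We have $\mu(T^c)+\pi_f(S)\preceq s$. Simultaneously for all traps,
$$\log\{\mu(\gamma)/s\}=N(D_\gamma-A_\gamma)+O_P(\log n),$$
and the atoms of one trap have equal mass up to a factor $1+o_P(1)$.

*Proof.* By Lemma 5.6 we may fix $R$ such that $R>\max A_\gamma+\max D_\gamma$, outside an event of arbitrarily small probability. By (5.6) and $u\le N$, an edge $j\to k$ of cost at most $R$ has $|b_j-a_k|\le\delta$. Lemma 5.5(c) then shows that Lemma 5.4(b) applies to every edge of a trap, an entrance or an exit.

The edges of a trap have probability $1-o_P(1)$. Going round the cycle shows that its atoms have asymptotically equal mass. By Lemma 5.5(b), the cheapest other edge from $\gamma$ leaves $T$. Hence
$$\varphi_\gamma=n^{O_P(1)}\mu(\gamma)e^{-ND_\gamma}. \tag{5.9}$$

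Take this cheapest edge and continue along edges of cost zero. By Lemma 5.5, the path neither repeats an atom nor returns to $T$. After $O_P(1)$ steps it reaches an atom with $b\in\Theta_{\rm in}$, and the next state is in $S_*$ with probability at least $1/4$. So $\varphi_\gamma\preceq s$. Lemma 5.7 now gives $\mu(T^c)\preceq s$. Since $\mu$ has mass one, (5.9) gives
$$e^{-N\max D_\gamma}\preceq s, \tag{5.10}$$
where the maximum is zero if there is no trap. Trap atoms contribute negligibly to $\pi_f(S)$, so $\pi_f(S)\preceq s$ as well.

By (5.9), it remains to prove that $\varphi_\gamma=n^{O_P(1)}se^{-NA_\gamma}$. The value $A_\gamma$ is attained by an entrance whose first atom $k_0$ has $a_{k_0}\in\Theta_{\rm in}$. Lemmas 5.3(c) and 5.4(c) give $\mu_{k_0}\ge n^{-C}se^{-Ne_{k_0}}$. Following this entrance proves the lower bound.

For the upper bound, consider the stationary chain on the event $\{J_{-1}\notin\gamma,\ J_0\in\gamma\}$. Trap atoms are visible, so there is a largest $m\ge0$ for which $(J_{-m},\ldots,J_0)$ is an entrance. There are $O_P(1)$ possibilities for this entrance. Fix one, with first atom $k_0$.

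If $a_{k_0}\in\Theta_{\rm in}$, Lemma 5.4(a),(d) gives $\mu_{k_0}\le n^C\pi_f(S)e^{-Ne_{k_0}}$, up to a negligible error. The contribution of this entrance is then $\preceq se^{-NA_\gamma}$.

If $a_{k_0}\in\Theta_{\rm out}$, let $j=J_{-m-1}$. Except with negligible probability, $|b_j-a_{k_0}|\le4\delta$. Then $j$ is free by (5.5), and we may also assume $e_j\le2n$. By the maximality of $m$, either $j$ is invisible, or the extended path costs more than $R$, or it is an $R$-path from $T$. Lemma 5.5(b) excludes the last case. By Lemma 5.4, the first two have total probability $\preceq e^{-NR}$. This is $\preceq se^{-NA_\gamma}$ by (5.10) and the choice of $R$, and the same holds for the negligible errors. □

#### 5.2.5. Proof of Theorem 3.1 and Corollary 3.1

Put $\Delta_\gamma=D_\gamma-A_\gamma$. By (5.4), Lemma 5.6 applies conditionally on the data and $\sigma$. In its limit the $\Delta_\gamma$ are finite in number, distinct and nonzero. The probability that one of them is positive is $q(p)$.

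If none is positive, Lemma 5.8 gives $\mu(T)\le\sigma$ w.h.p. Lemmas 5.7 and 5.3(b) then give $f\in\mathcal E_n$.

Otherwise let $\gamma^*$ maximize $\Delta_\gamma$. By Lemma 5.8, $\mu$ is within $o_P(1)$ of the uniform distribution on $\gamma^*$, and $\pi_f(S)\preceq e^{-N\Delta_{\gamma^*}}$. Since $N\gg n^{1/5}$, we have $f\in\mathcal T_n$ w.h.p. As $\sigma\to0$, the weak distance between $\pi_f$ and the uniform distribution on $\{b_j:j\in\gamma^*\}$ tends to zero. In Lemma 5.6 these locations are independent of the costs given the length. This identifies the limit, with $\ell^*$ the length of the winning cycle. Taking means gives the corollary. □

#### 5.2.6. Proof of Theorem 3.2

By Lemma 5.6, $0<\Pr(D_\ell>A_\ell)<1$. Since $\sum_\ell p^\ell/\ell=-\log(1-p)$, we get $0<q(p)<p$. The sources attached to the root's cell give
$$\Pr(D_1>A_1)\ge E\big(1-e^{-(1-p)WD_1}\big).$$
So $q(p)\ge cp$ for $p$ bounded away from one. By Fatou's lemma, it now suffices to prove that
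$$\liminf_{p\to1}\Pr(D_\ell>A_\ell)\ge c\quad\text{for all large }\ell. \tag{5.11}$$

First, $\Pr(D_1\le t)\le C\sqrt t$ for $t\le1$. To see this, let $k_0$ be the root, put $v=u(0)$, and suppose $\chi(0,k)\le t$. The function $u_k-u_{k_0}$ is affine, and it is at most $t$ at some $|y|\le\sqrt{2t}$. With (5.6), this gives
$$u_k(0)-v\le t+\sqrt{2t}\,|a_k-a_{k_0}|\le C\sqrt{t(1+v)} .$$
The values $u_k(0)$ are Poisson with intensity $C\sqrt z\,dz$, so the probability is at most $C\sqrt t\,E(1+v)$. Consequently, for each fixed $C_3$, $\Pr(D_\ell>C_3\ell^{-2})$ stays bounded away from zero as $\ell\to\infty$.

We next construct a source of cost $O(\ell^{-2})$. Let $\epsilon=1-p\le1/2$. Call a non-source vertex *active* if its cell has positive length. The cells of an environment tile the line. By the count of visible atoms and (5.7), they have a finite intensity $\rho$, and their lengths have mean $1/\rho$ and finite variance. The children with $b$ in a window of length $w$ include a Poisson$(p\rho w)$ number of active vertices.

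Active vertices joined by edges of cost zero thus form a Galton–Watson process with mean $p$ and bounded variance. Apply Kolmogorov's inequality to its exploration walk. If $\epsilon y\le x/2$, then $x$ ancestors have total progeny below $y$ with probability at most $Cy/x^2$.

The roots' cells are size-biased, so their mean length is at least $1/\rho$. With probability tending to one as $\ell\to\infty$, the roots therefore have at least $x_0=\lfloor\ell/4\rfloor$ active children at cost zero. For a small constant $\eta$, put
$$x_i=2^ix_0,\qquad y_i=\lceil\eta\,2^{-i/2}x_i^2\rceil .$$
While $x_i\le1/\epsilon$, proceed in stages. At stage $i$, grow $y_i$ active vertices at cost zero from $x_i$ ancestors. This fails with probability at most $C\eta2^{-i/2}$. Next to each of their cells take a window of length $w_i=8x_i/(\rho y_i)$, whose edges cost at most $w_i^2/2$. These windows supply $x_{i+1}$ new active ancestors, except with probability $C/x_i$.

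For small $\eta$ and large $\ell$, all stages succeed with probability at least $1/2$. The accumulated cost along any path is at most $\sum_iw_i^2\le C\ell^{-2}$. The last stage has $y_i\ge c_\ell\epsilon^{-3/2}$ vertices. Windows of length $1/\ell$ next to their cells contain a Poisson number of sources with $e\le\ell^{-2}$. Its mean $\epsilon y_i\ell^{-3}$ tends to infinity as $p\to1$.

Hence, given the roots' environments and their $x_0$ children, $A_\ell\le C_3\ell^{-2}$ with lower limiting probability at least $1/2$. The constant $C_3$ does not depend on $\ell$. This proves (5.11). □

### 5.3. Proofs for Section 4

#### 5.3.1. Proof of Theorem 4.1

With probability tending to one, ${\rm dist}(X_0,S^c)\ge\delta$. Since $\pi_f\le1/\sigma$, Lemma 5.2 shows that irregular parameters contribute $o_P(1)$ to $\int\pi_f(X_0)\,d\Pi^n$. The regular parameters fall into three sets.

- On $\mathcal T_n$, (5.2) gives $\pi_f(X_0)\le2n^{-2}$.
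- Outside $\mathcal E_n\cup\mathcal T_n$, Lemma 5.3(d) gives $\pi_f(X_0)\le C$. By Theorem 3.1 this set has posterior probability $o_P(1)$.
- On $\mathcal E_n$, Lemma 5.3(d) gives $\pi_f(X_0)\ge c$. The posterior probability of this set tends to $1-q(p)\ge1-p>0$.

So $\widetilde\Pi^n$ concentrates on the regular parameters in $\mathcal E_n$. These also satisfy $d_{\rm avg}(f,f_0)\le Cn^{-1/6}$. □
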